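\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemme}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{hyp}{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\dv}{div}

\title{Wardrop equilibria with constant directions: the optimal Sobolev exponent and the failure of higher integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equilibrium traffic on a dense network is governed by a degenerate anisotropic equation with $p$-growth. For constant coefficients, $p\ge2$ and a source in $W^{1,q}$, $q=p/(p-1)$, Hatchi proved that a nonlinear function of the gradient is locally in $W^{1,2}$, and deduced Sobolev regularity of the flow. We find the optimal exponents in both results, in every dimension $d\ge2$ and for every such network with positive free-flow travel times. The first exponent cannot be raised, and the optimal exponent for the flow is $\min\{2,dq/(d-q)\}$. The main point is the construction, for each $r>2$, of a Lipschitz solution with zero source whose flow is not in $W^{1,r}_{\loc}$. No Orlicz improvement of $W^{1,2}$ holds either. For this we use a $C^\infty$ source, which can be taken to be zero if $d\ge4$, or if $d=3$ and the network is cartesian.
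\end{abstract}

\section{Introduction}

When a congested network becomes very dense, its long-term Wardrop equilibria are described by a minimal flow problem of Beckmann type. The Sobolev regularity of the optimal flow was studied in \cite{BCS} for the isotropic model, in \cite{BC} for the cartesian grid, and by Hatchi \cite{H} for an arbitrary finite set of directions. These results rest on an $L^2$ estimate for difference quotients. For uniformly elliptic equations such an estimate improves itself to $L^{2+\ep}$, by Meyers' theorem \cite{M}. We show that for networks there is no such gain, and we determine the exact Sobolev exponent of the flow.

\subsection{Presentation of the continuous model}

Let $d\ge2$, $p\ge2$ and $q=p/(p-1)$. A network is given by unit vectors $v_1,\dots,v_N\in\RR^d$ and constants $b_k>0$ and $\delta_k$. When the traffic in the direction $v_k$ is $\varrho_k$, the travel time per unit length in that direction is $\delta_k+(\varrho_k/b_k)^{q-1}$. Our $\delta_k$ is the product $\delta_kc_k$ of \cite{H}. The network is \emph{cartesian} if its directions are $\pm e_1,\dots,\pm e_d$.

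Given a distribution $f$ of sources and sinks, the equilibrium flow in a domain $\Omega$ solves
\begin{equation}\label{primal}
\inf_{\sigma\in L^q(\Omega,\RR^d)}\Big\{\int_\Omega\Gc(\sigma)\,dx:\ \int_\Omega\sigma\cdot\nabla\varphi\,dx=\langle f,\varphi\rangle\ \text{ for all }\varphi\in C^1(\overline\Omega)\Big\},
\end{equation}
where $\Gc$ is the Legendre transform of
\[
\Gc^*(z)=\sum_{k=1}^N\frac{b_k}{p}(v_k\cdot z-\delta_k)_+^p .
\]
By duality, $\sigma=\nabla\Gc^*(\nabla u)$, where
\begin{equation}\label{pde}
-\dv\Big(\sum_{k=1}^Nb_k(v_k\cdot\nabla u-\delta_k)_+^{p-1}v_k\Big)=f .
\end{equation}
A \emph{solution} will always mean a local weak solution $u\in W^{1,p}_{\loc}(\Omega)$ of \eqref{pde} in an open set $\Omega\subset\RR^d$. To it we associate
\[
h_k=(v_k\cdot\nabla u-\delta_k)_+^{p/2},\qquad \Hc=\sum_kh_kv_k,\qquad
\varrho_k=b_kh_k^{2/q},\qquad \sigma=\sum_k\varrho_kv_k .
\]

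Suppose that $f\in W^{1,q}_{\loc}$. Theorem 4.1 of \cite{H} states that each $h_k$, and hence $\Hc$, is in $W^{1,2}_{\loc}$. Corollary 4.1 of \cite{H} gives $\sigma\in W^{1,r}_{\loc}$ with $r=2$ if $p=2$, with any $r<2$ if $p>2=d$, and with
\begin{equation}\label{old}
r=\frac{dp}{dp-d-p+2}<2\qquad\text{if }p>2\text{ and }d>2 .
\end{equation}

\subsection{Assumptions and main results}

The following two assumptions are in force throughout.

\begin{hyp}\label{A1}
The directions $v_k$ are constant and pairwise distinct, and every vector of $\RR^d$ is a combination of them with nonnegative coefficients.
\end{hyp}

\begin{hyp}\label{A2}
The free-flow travel times $\delta_1,\dots,\delta_N$ are positive.
\end{hyp}

Assumption \ref{A2} says that speed on an empty road is finite. It cannot be dropped from our negative results, since \eqref{pde} would then include the Laplace equation. We put
\[
r_0=\min\Big\{2,\frac{dq}{d-q}\Big\}=
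\begin{cases}
2&\text{if }(p-2)(d-2)\le4,\\[2pt]
\dfrac{dp}{dp-d-p}&\text{otherwise.}
\end{cases}
\]

\begin{theo}\label{T1}
Let $d\ge2$, $p\ge2$, $r\ge1$, and fix a network satisfying Assumptions \ref{A1} and \ref{A2}.
\begin{enumerate}
\item[(i)] $\Hc\in W^{1,r}_{\loc}$ for every solution with $f\in W^{1,q}_{\loc}$ if and only if $r\le2$.
\item[(ii)] $\sigma\in W^{1,r}_{\loc}$ for every solution with $f\in W^{1,q}_{\loc}$ if and only if $r\le r_0$.
\end{enumerate}
\end{theo}

Thus the theorem of \cite{H} is optimal for all $p\ge2$, while the corollary is optimal only for $p=2$. The restriction $r\le dq/(d-q)$ merely reflects the integrability of $f$. The restriction $r\le2$ comes from the operator, as our main result shows. We write $B_\rho$ for the ball of radius $\rho$ centred at the origin.

\begin{theo}\label{T2}
Let $d\ge2$, $p\ge2$, and fix a network satisfying Assumptions \ref{A1} and \ref{A2}. Let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\Theta(t)/t^2\to\infty$ as $t\to\infty$. There is a Lipschitz solution in $B_2$, with $f\in C^\infty(B_2)$, whose flow $\sigma$ is continuous and nowhere zero, and such that
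\[
\int_{B_\rho}\Theta(|\nabla\sigma|)\,dx=\int_{B_\rho}\Theta(|\nabla\Hc|)\,dx=+\infty\qquad\text{for all }0<\rho\le1 .
\]
One can take $f=0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\Theta(t)=t^r$ with $r>2$;
\item[(b)] $d\ge4$, or $d=3$ and the network is cartesian.
\end{enumerate}
The flow constructed in case (a) is not in $C^{0,\alpha}(B_\rho)$ for any $\alpha>1/2$ and $0<\rho\le1$.
\end{theo}

These flows are equilibria. Indeed, $\sigma$ is admissible in \eqref{primal} for $\Omega=B_1$ and the datum $f\,dx+(\sigma\cdot\nu)\,dS$, whose second part describes traffic entering and leaving through $\partial B_1$. It is optimal because $\nabla u\in\partial\Gc(\sigma)$.

Most earlier work concerns the cartesian, or orthotropic, equation. Its $W^{1,2}$ estimate has been extended to unequal exponents and to variable weights \cite{BLPV,R}. Integrability and boundedness of $\nabla u$ are proved in \cite{BC2,BBJ,BLPV,BBLV} under various conditions on $f$. In particular, for the planar cartesian network, the positive part of Theorem \ref{T1}(ii) follows from the Lipschitz bound of \cite[Theorem 1.4]{BLPV}. When all $\delta_k$ vanish and $f=0$, cartesian solutions are $C^{1,\alpha}$ in every dimension \cite{GLWZ}, and Katgi \cite{K} found the optimal $\alpha$ in the plane.

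Katgi also considers $C^2$ solutions of $\partial_1A(\partial_1u)+\partial_2A(\partial_2u)=0$ with $A'>0$. He bounds the diagonal derivatives $\partial_iA(\partial_iu)$ in $L^\infty_{\loc}$, independently of the lower bound of $A'$, and his two-point inequality implies a $C^{0,1/2}$ bound of the same kind for the flux \cite[Propositions 4.1 and 4.2]{K}. Our examples show that, in the degenerate limit, an off-diagonal derivative need not be in $L^r$ for $r>2$, and that the H\"older exponent cannot exceed $1/2$.

On the negative side, the solution $|x_1|^q-|x_2|^q$ of Bousquet and Brasco \cite{BB}, for $\delta_k=0$ and $p>2$, has $\Hc\notin W^{1,r}_{\loc}$ when $r\ge2+2/(p-2)$. Its flow, however, is linear. For the isotropic equation of \cite{BCS} with $p>2$, flows outside $W^{1,2}_{\loc}$ are obtained in \cite{S} from sources that are only H\"older continuous. With $f=0$, isotropic solutions are smooth wherever the flow is nonzero, as a consequence of \cite{SV,CF}, so Theorem \ref{T2} has no isotropic analogue. We know of no earlier example showing that the exponent $2$ is optimal for \eqref{pde}, even in the cartesian case.

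Our examples come from the hodograph transform. This classical tool was used for the $p$-Laplacian in \cite{IM}, and for an orthotropic example with $p<2$ in \cite[Proposition 5.2]{K}. Here we apply it across a strip of gradients on which the equation has rank one.

Section 2 explains the mechanism and finds such a strip in every network. Section 3 builds a family of solutions depending on a function of one variable. Theorem \ref{T2} is proved in Section 4 and Theorem \ref{T1} in Section 5.

\section{Reduction to three directions}

We begin with a computation that motivates the construction. Take the planar cartesian network with $p=2$ and $b_k=\delta_k=1$, so that $\sigma_i=A(\partial_iu)$ with $A(t)=(|t|-1)_+\operatorname{sign}t$. For small $\theta>0$, consider on $(-\frac12,\frac12)^2$ the function
\[
u=2x_1-\tfrac12x_1^2+\phi(x_2-\theta x_1),\qquad\text{where}\quad\theta^2\phi'(t)+A(\phi'(t))=t .
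\]
It is Lipschitz uniformly in $\theta$, it satisfies $\partial_1u>1$, and
\[
\dv\sigma=-1+(\theta^2\phi'+A(\phi'))'=0 .
\]
On the strip $|x_2-\theta x_1|<\theta^2$ we have $\partial_2\sigma_1=-1/\theta$. So this strip, of area $2\theta^2$, carries a fixed amount of $\int|\nabla\sigma|^2$.

In this example a main stream loses traffic to both sides, and the layer separating the two side streams is almost parallel to it. To get one singular solution instead of a family, we shall bend the layer so that its angle with the main stream vanishes at a point. We first find a main direction and two side directions in an arbitrary network. Let $\Pi_k=\{z:v_k\cdot z=\delta_k\}$, and call $v_k$ \emph{idle} at $z$ if $v_k\cdot z<\delta_k$.

\begin{lemme}\label{L1}
After a relabelling and a rotation, $v_1=e_1$ and there are $\bar z\in\RR^d$, numbers $\beta_0^-<0<\beta_0^+$, and directions $v^\pm=v_{k^\pm}$ such that
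\[
\bar z_1>\delta_1,\qquad \pm v^\pm\cdot e_2>0,\qquad \bar z+\beta_0^\pm e_2\in\Pi_{k^\pm},
\]
and all directions other than $v_1,v^+,v^-$ are idle on $\bar z+[\beta_0^-,\beta_0^+]e_2$. In the cartesian case one can take $v^\pm=\pm e_2$.
\end{lemme}

\begin{proof}
The set $\{z:v_k\cdot z\le\delta_k\text{ for all }k\}$ is a compact polytope with $0$ in its interior, and the hyperplanes $\Pi_k$ are distinct. Hence some point of its boundary lies on exactly one of them, say $\Pi_1$. The open convex set
\[
S=\{z:v_1\cdot z>\delta_1,\ v_k\cdot z<\delta_k\text{ for all }k\ne1\}
\]
is therefore nonempty. Rotate so that $v_1=e_1$, and choose $\bar z\in S$ outside the null sets $(\Pi_k\cap\Pi_l)+\RR e_2$, $k\ne l$. By Assumption \ref{A1}, the numbers $v_k\cdot e_2$ take both signs. So the line $\bar z+\RR e_2$ meets $S$ in a bounded interval. Each endpoint lies on exactly one $\Pi_k$, and this defines $k^\pm$ and $\beta_0^\pm$. In the cartesian case take $\bar z=(\delta_1+1)e_1$.
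\end{proof}

We identify $\RR^2$ with the span of $e_1,e_2$, write its points as $z=(\xi,z_2)$, and set $F(z)=\Gc^*(\bar z+z)$. The condition $\bar z+z\in\Pi_{k^\pm}$ reads $z_2=\beta^\pm(\xi)$, where $\beta^\pm$ is affine and $\beta^\pm(0)=\beta_0^\pm$. Put $s^\pm=\pm(z_2-\beta^\pm(\xi))$ and
\[
R=\{|\xi|\le a,\ s^+\le a,\ s^-\le a\},\qquad R^\pm=R\cap\{s^\pm>0\},\qquad R^0=R\setminus(R^+\cup R^-).
\]
We take $a>0$ so small that $\beta^-<0<\beta^+$ on $[-a,a]$, that $a<\bar z_1-\delta_1$, and that all directions other than $v_1,v^\pm$ are idle on the compact set $\bar z+R$. Then $R^0$ is the union of the segments $I_\xi=\{\xi\}\times[\beta^-(\xi),\beta^+(\xi)]$. On $R$ we have
\begin{equation}\label{F}
F(z)=G(\xi)+\frac{\mu^+(s^+)_+^p+\mu^-(s^-)_+^p}{p(p-1)},\qquad G(\xi)=\frac{b_1}p(\bar z_1-\delta_1+\xi)^p,
\end{equation}
with constants $\mu^\pm>0$. The function $g=G''$ is positive and analytic on $[-a,a]$. Moreover,
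\begin{equation}\label{mid}
\nabla\Gc^*(\bar z+z)=G'(\xi)e_1\qquad\text{for }z\in R^0 .
\end{equation}

\section{Construction of solutions via the hodograph transform}

\subsection{The linear equation}

The Legendre transform formally turns $\dv\nabla F(\nabla w)=0$ into the linear equation $\Lc\Phi=0$, where
\[
\Lc\Phi=F_{22}\Phi_{11}-2F_{12}\Phi_{12}+F_{11}\Phi_{22}
\]
and subscripts denote derivatives in $z$. In the interior of $R^0$ we have $\Lc=g(\xi)\partial_2^2$. In $R^\pm$ we use the coordinates $(\xi,s)$, $s=s^\pm$, and write $\mu=\mu^\pm$. This affine change of variables has Jacobian $\pm1$, and
\[
\partial_s=\pm\partial_2,\qquad\partial_\xi=\partial_1+(\beta^\pm)'\partial_2,\qquad
\Lc=g(\xi)\partial_s^2+\mu s^{p-2}\partial_\xi^2 .
\]

\begin{lemme}\label{L2}
Let $\Psi(z)=X(\xi)+Y(\xi)z_2$, with $X$ and $Y$ smooth near $0$. If $a$ is small, there is $\Phi\in C^{1,1}(R)$ that equals $\Psi$ on $R^0$ and has, on each of $R^\pm$, the form
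\begin{equation}\label{form}
\Phi=\Psi+s^pP_0(\xi,s^p)+s^{p+1}P_1(\xi,s^p)
\end{equation}
with $P_0,P_1$ smooth, such that $\Lc\Phi$ and all its derivatives are $O(s^n)$ on $R^\pm$ for every $n$. If $X$ and $Y$ are analytic, one can achieve $\Lc\Phi=0$ on $R^\pm$.
\end{lemme}

\begin{proof}
Fix one of the two regions and write $\Psi=\phi_{0,0}(\xi)+s\phi_{1,0}(\xi)$. For $i\in\{0,1\}$ and $j\ge1$ define
\begin{equation}\label{rec}
\phi_{i,j}=-\frac{\mu\,\phi_{i,j-1}''}{(jp+i)(jp+i-1)\,g}.
\end{equation}
By Borel's lemma \cite[Theorem 1.2.6]{Ho}, there is a smooth $P_i(\xi,t)$ whose Taylor series in $t$ at $t=0$ is $\sum_{j\ge1}\phi_{i,j}(\xi)t^{j-1}$. Define $\Phi$ by \eqref{form}. It is $C^{1,1}$ because $p\ge2$. Differentiation gives
\[
\Lc\Phi=s^{p-2}E_0(\xi,s^p)+s^{p-1}E_1(\xi,s^p),
\]
where
\[
E_i=g\,(p+i+pt\partial_t)(p+i-1+pt\partial_t)P_i+\mu\,(\phi_{i,0}''+t\,\partial_\xi^2P_i).
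\]
By \eqref{rec}, every Taylor coefficient of $E_i$ at $t=0$ vanishes. This proves the first claim.

In the analytic case we use the standard Cauchy--Kovalevskaya argument on shrinking discs. Let $\phi_{i,0}$ and $1/g$ be holomorphic and bounded for $|\xi|<2\rho$. To bound $\phi_{i,j}$, apply Cauchy's estimate $j$ times, losing $\rho/j$ of the radius each time. Since $(lp+i)(lp+i-1)\ge l^2$, we obtain
\[
\sup_{|\xi|<\rho}|\phi_{i,j}|\le C^{j+1}\frac{j^{2j}}{(j!)^2}\le C\,(9C)^j .
\]
So the series converges for small $t$. Taking its sum as $P_i$ gives $E_i=0$.
\end{proof}

From now on, $Y$ is a smooth function near $0$ with
\begin{equation}\label{Y}
Y(0)=0,\qquad Y'(\xi)>0\quad\text{for }\xi\ne0 .
\end{equation}
Let $\Phi^0$ and $\Phi^1$ be the extensions of $\xi^2/2$ and of $Y(\xi)z_2$ given by Lemma \ref{L2}, chosen to be exact solutions whenever the data are analytic. For $0\le\theta\le\theta_0$ put
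\[
\Phi_\theta=\Phi^0+\theta\Phi^1,\qquad T_\theta=(T_\theta^1,T_\theta^2)=\nabla\Phi_\theta .
\]
In $R^0$ we have
\begin{equation}\label{T0}
T_\theta(z)=\big(\xi+\theta Y'(\xi)z_2,\ \theta Y(\xi)\big),\qquad\det D^2\Phi_\theta=-\theta^2Y'(\xi)^2 .
\end{equation}
In $R^\pm$, formulas \eqref{form} and \eqref{rec} give
\[
\partial_\xi^2\Phi_\theta=1+O(s+\theta),\quad
\partial_s^2\Phi_\theta=-s^{p-2}\Big(\frac\mu g+O(s+\theta)\Big),\quad
\partial_\xi\partial_s\Phi_\theta=\pm\theta Y'+O(s^{p-1}).
\]
We fix $a$ and $\theta_0$ so small that, for some $c>0$,
\begin{equation}\label{sign}
\partial_2^2\Phi_\theta<0,\qquad\det D^2\Phi_\theta\le-cs^{p-2}-(\partial_\xi\partial_s\Phi_\theta)^2\qquad\text{in }R^\pm .
\end{equation}
We also require that $\xi\mapsto\xi+\theta Y'(\xi)\beta^\pm(\xi)$ be strictly increasing on $[-a,a]$ for all $\theta\le\theta_0$.

\subsection{Return to the physical plane}

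\begin{lemme}\label{L3}
After decreasing $\theta_0$, there is a square $Q=(-\ep,\ep)^2$ with the following property. For all $x\in Q$ and $\theta\in[0,\theta_0]$, the fibre $T_\theta^{-1}(x)$ lies in the interior of $R$, and it is either one point or a segment $I_\xi$ with $\theta Y'(\xi)=0$.
\end{lemme}

\begin{proof}
For fixed $\xi$, the function $z_2\mapsto T_\theta^2$ equals $\theta Y(\xi)$ on $I_\xi$ and is strictly decreasing above and below $I_\xi$. Hence $T_0^2<0$ on the top side of $R$ and $T_0^2>0$ on the bottom side. On the lateral side $\xi=\pm a$, $T_0^2$ vanishes only on $I_{\pm a}$, where $T_0^1=\pm a$. By compactness we can choose $\ep$ and $\theta_0$ so that, for $\theta\le\theta_0$:
\begin{itemize}
\item $T_\theta^2<-\ep$ on the top side and $T_\theta^2>\ep$ on the bottom side;
\item $\pm T_\theta^1>\ep$ at those points of the side $\xi=\pm a$ where $|T_\theta^2|\le\ep$.
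\end{itemize}
In particular, $T_\theta(\partial R)$ does not meet $Q$.

Fix $x\in Q$ and consider the level set $\Lambda=\{T_\theta^2=x_2\}$. If $\theta=x_2=0$, then $\Lambda=R^0$ and the fibre is $I_{x_1}$. Otherwise the equation $\theta Y(\xi)=x_2$ has at most one root $\xi_*$. The part of $\Lambda$ with abscissa $\xi$ is one point of $R^-$ if $\theta Y(\xi)<x_2$, the segment $I_\xi$ if $\xi=\xi_*$, and one point of $R^+$ if $\theta Y(\xi)>x_2$.

Since $\Lambda$ is closed, it is an arc joining the two lateral sides. It consists of a graph in $R^-$, then $I_{\xi_*}$ traversed upwards, then a graph in $R^+$; some of these pieces may be absent. Along the graphs, \eqref{sign} gives
\[
\frac{dT_\theta^1}{d\xi}=\frac{\det D^2\Phi_\theta}{\partial_2^2\Phi_\theta}>0 .
\]
Along the segment, $\partial_2T_\theta^1=\theta Y'(\xi_*)\ge0$. So $T_\theta^1$ increases along $\Lambda$ from below $-\ep$ to above $\ep$. It increases strictly, except that it is constant on $I_{\xi_*}$ when $Y'(\xi_*)=0$.
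\end{proof}

By \eqref{mid}, the formula
\[
\sigma_\theta(x)=\nabla\Gc^*(\bar z+z),\qquad z\in T_\theta^{-1}(x),
\]
does not depend on the choice of $z$. Since $R$ is compact, it defines a continuous map $(x,\theta)\mapsto\sigma_\theta(x)$ from $Q\times[0,\theta_0]$ to $\RR^d$. This map never vanishes, because the convex function $\Gc^*$ has minimum $0$ and is positive on $\bar z+R$.

For $\theta>0$ and $x\in Q\setminus\{0\}$, the fibre is a single point $Z_\theta(x)$, by \eqref{Y} and \eqref{T0}. Again by compactness, this point depends continuously on $(x,\theta)$. We define
\[
w_\theta(x)=x\cdot Z_\theta(x)-\Phi_\theta(Z_\theta(x)).
\]

\begin{prop}\label{P}
Let $0<\theta\le\theta_0$. Then $w_\theta$ extends to a Lipschitz function on $Q$, and $\nabla w_\theta=Z_\theta\in R$ a.e. The function
\begin{equation}\label{u}
u(x)=\bar z\cdot x+w_\theta(x_1,x_2)
\end{equation}
is a solution in $Q\times\RR^{d-2}$, with flow $\sigma_\theta(x_1,x_2)$ and with $f\in C^\infty$. If $Y$ is analytic, then $f=0$.
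\end{prop}

\begin{proof}
We omit the index $\theta$ on $\Phi$, $T$, $Z$ and $w$.

\textbf{Step 1: the equation.} Let $\Gamma$ be the union of the origin and of the two curves
\begin{equation}\label{Gamma}
\xi\mapsto T(\xi,\beta^\pm(\xi))=\big(\xi+\theta Y'(\xi)\beta^\pm(\xi),\ \theta Y(\xi)\big),\qquad|\xi|\le a .
\end{equation}
Both coordinates are strictly increasing along these curves. So $\Gamma$ is a closed set that meets every horizontal or vertical line in finitely many points.

On $Q\setminus\Gamma$, the inverse function theorem shows that $Z$ is smooth, with $DZ=(D^2\Phi)^{-1}\circ Z$. By \eqref{T0} and \eqref{sign}, $|\det D^2\Phi|$ is essentially bounded below on compact subsets of $R\setminus I_0$, and on all of $R$ if $Y'(0)>0$. If $Y'(0)=0$, then $T(I_0)=\{0\}$. In both cases $DZ$ is bounded near each point of $Q\setminus\{0\}$. Integrating along horizontal and vertical segments, we see that the continuous map $Z$ is locally Lipschitz in $Q\setminus\{0\}$.

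Since $\nabla\Phi(Z(x))=x$, we get $\nabla w=Z$ a.e. This is bounded, so $w$ is Lipschitz on $Q$. The field $\nabla F(Z)$ is locally Lipschitz in $Q\setminus\{0\}$, and off $\Gamma$ we have
\[
-\dv\nabla F(Z)=-\operatorname{tr}\big(D^2F\,(D^2\Phi)^{-1}\big)\circ Z=-\frac{\Lc\Phi}{\det D^2\Phi}\circ Z=:f .
\]
The function $f$ is bounded, by Lemma \ref{L2} and \eqref{sign}, and it is zero if $Y$ is analytic. The identity holds in distributions on all of $Q$: the field is bounded, so cutting off a disc of radius $\rho$ around the origin produces an error $O(\rho)$. Finally, $\nabla F(Z)$ consists of the first two components of $\sigma_\theta$, so \eqref{u} solves \eqref{pde}.

\textbf{Step 2: smoothness of $f$.} We have $f=0$ where $Z$ is in the interior of $R^0$. On $R^\pm$, each derivative of $\Phi$ and of $1/\det D^2\Phi$ is bounded by some negative power of $s$, by \eqref{form} and \eqref{sign}. Since $\nabla_x=(D^2\Phi)^{-1}\nabla_z$, Lemma \ref{L2} shows that $f$ and all its derivatives are $O(s^\pm(Z))$ on $Z^{-1}(R^\pm)$.

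The fibres of the points of $\Gamma\cap Q$ lie in $R^0$. So $s^\pm(Z(x))\to0$ when $x\in Z^{-1}(R^\pm)$ tends to such a point. Therefore $f$ and all its derivatives extend continuously by zero to $\Gamma\cap Q$. Integration along horizontal and vertical segments now gives $f\in C^\infty(Q)$.
\end{proof}

\section{Failure of higher integrability}

\begin{proof}[Proof of Theorem \ref{T2}]
It is enough to construct a solution near the origin, with the stated properties of $u$, $f$ and $\sigma$, such that $\Theta(\lambda|\nabla\sigma|)$ and $\Theta(\lambda|\nabla\Hc|)$ have infinite integral on every neighbourhood of $0$, for every $\lambda>0$. We then replace $u$ by $u(\tau x)/\tau$ with $\tau$ small.

\textbf{Step 1: a lower bound.} For small $\rho>0$, the rectangle $U=(0,\rho)\times(-\rho,\rho)$ lies in the interior of $R^0$. For $0<\theta\le\theta_0$, the map $T_\theta$ sends it diffeomorphically onto an open subset of $Q\cap\{|x|<C\rho\}$, with $C$ independent of $\theta$. On this set the solution \eqref{u} has
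\[
\sigma=G'(\xi)e_1,\qquad\Hc=(\bar z_1-\delta_1+\xi)^{p/2}e_1,\qquad\text{where }\theta Y(\xi)=x_2 .
\]
Thus $|\partial_2\sigma|$ and $|\partial_2\Hc|$ are at least $c/(\theta Y'(\xi))$. Changing variables with \eqref{T0}, we find
\begin{equation}\label{low}
\int_{T_\theta(U)}\Theta(\lambda|\partial_2\sigma_\theta|)\,dx_1dx_2\ \ge\ 2\rho\int_0^\rho\Theta\Big(\frac{c\lambda}{\theta Y'(\xi)}\Big)\,\theta^2Y'(\xi)^2\,d\xi .
\end{equation}
The same bound holds for $\Hc$, so we discuss only $\sigma$ below.

\textbf{Step 2: case (a).} Take $\theta=\theta_0$ and $Y(\xi)=\xi^m$, where $m\ge3$ is odd and $(m-1)(r-2)\ge1$. Then $f=0$, and the right-hand side of \eqref{low} is a positive multiple of
\[
\int_0^\rho\xi^{-(m-1)(r-2)}\,d\xi=+\infty .
\]
For the H\"older statement, let $t>0$ be small, and let $(t,\theta\xi_\pm^m)$ be the points with first coordinate $t$ on the two curves \eqref{Gamma}. Then $\xi_\pm/t\to1$ as $t\to0$, and
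\[
\xi_--\xi_+=\theta m\big(\xi_+^{m-1}\beta^+(\xi_+)-\xi_-^{m-1}\beta^-(\xi_-)\big)
\]
is comparable to $t^{m-1}$. The distance between the two points is therefore comparable to $t^{2(m-1)}$. The values $G'(\xi_\pm)e_1$ of $\sigma$ at these points differ by an amount comparable to $t^{m-1}$. This excludes every H\"older exponent larger than $1/2$.

\textbf{Step 3: general $\Theta$ with a smooth source.} There is a smooth function $\omega$, positive for $0<|t|\le1$ and with $\omega(0)=\omega'(0)=0$, such that
\begin{equation}\label{omega}
\int_0^\rho\Theta\Big(\frac\lambda{\omega(t)}\Big)\,\omega(t)^2\,dt=+\infty\qquad\text{for all }\lambda>0\text{ and }0<\rho\le1 .
\end{equation}
To see this, choose $M_j>0$ with $\Theta(t)\ge4^jt^2$ for $t\ge M_j$. Choose $\zeta\in C_c^\infty((\frac12,4))$ with $0\le\zeta\le1$ and $\zeta=1$ on $[1,2]$, and set $\omega(t)=\sum_{j\ge1}\ep_j\zeta(2^j|t|)$. If the numbers $\ep_j>0$ decrease fast enough, then $\omega$ is smooth and $\omega\le1/(jM_j)$ on $[2^{-j},2^{1-j}]$. For $j\ge1/\lambda$, the integral over this interval is at least $2^j\lambda^2$, which proves \eqref{omega}.

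Now take $\theta=\theta_0$ and $Y(\xi)=\int_0^\xi\omega$. Proposition \ref{P}, \eqref{low} and \eqref{omega} give the required solution.

\textbf{Step 4: case (b).} Here we take $Y(\xi)=\xi$ and let $\theta$ depend on a third variable. We first claim that
\begin{equation}\label{lip}
|w_\theta-w_{\theta'}|\le\|\Phi^1\|_{L^\infty(R)}\,|\theta-\theta'|\qquad\text{on }Q .
\end{equation}
Fix $x\in Q$ with $x_2\ne0$. If $x$ lies on one of the curves \eqref{Gamma}, then $x_1=x_2/\theta+\theta\beta^\pm(x_2/\theta)$. This happens for at most four values of $\theta$. Away from them, $Z_\theta(x)$ is differentiable in $\theta$ and $\partial_\theta w_\theta(x)=-\Phi^1(Z_\theta(x))$. Since $w_\theta(x)$ is continuous in $\theta$, \eqref{lip} holds at $x$, and by density on all of $Q$. Consequently $(x,\theta)\mapsto w_\theta(x)$ extends to a Lipschitz function on $Q\times[0,\theta_0]$.

In case (b) there is a unit vector $e$ orthogonal to $v_1$, $v^+$ and $v^-$. It is not in the span of $e_1,e_2$, because $v_1=e_1$ and $v^+\cdot e_2>0$. So the linear map $\pi(x)=(x_1,x_2,e\cdot x)$ is onto $\RR^3$. Near the origin define
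\[
W(x_1,x_2,t)=w_{\omega(t)}(x_1,x_2),\qquad u(x)=\bar z\cdot x+W(\pi(x)).
\]
Then $u$ is Lipschitz. Writing $t=e\cdot x$, we have a.e.
\[
\nabla u=\bar z+Z_{\omega(t)}(x_1,x_2)+(\partial_tW)\,e,\qquad|\partial_tW|\le C|\omega'(t)| .
\]
The last term of $\nabla u$ does not affect the scalar products with $v_1$ and $v^\pm$. For small $t$, it also leaves all other directions idle, since $\omega'(0)=0$. Hence $\sigma=J\circ\pi$, where $J(x_1,x_2,t)=\sigma_{\omega(t)}(x_1,x_2)$, and the analogous formula holds for $\Hc$. This flow is continuous and nowhere zero. As $J\cdot e=0$ and $Y$ is analytic, Proposition \ref{P} gives, in distributions,
\[
\dv\sigma=\big(\partial_1J_1+\partial_2J_2+\partial_t(J\cdot e)\big)\circ\pi=0 .
\]
Since $\pi$ is onto, $|\nabla\sigma|\ge c\,|\partial_2J|\circ\pi$. We apply \eqref{low} with $\theta=\omega(t)$ and integrate over $0<t<\rho$. By \eqref{omega}, the result is infinite.
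\end{proof}

For a general $\Theta$, our proof does not give $f=0$ when $d=2$, nor for all networks when $d=3$. We leave these cases open. They are not needed for Theorem \ref{T1}.

\section{Regularity of the flow up to the optimal exponent}

It remains to raise the exponent of \cite{H} to $r_0$. We follow the difference quotient argument of \cite{BC,H}, with a power weight as in Moser's iteration; related weighted estimates for the cartesian equation appear in \cite{BC2}. Put
\[
\chi(\gamma)=\frac{p(1+\gamma)}{p+\gamma},\qquad
\kappa=\frac d{d-2}\ \text{ if }d\ge3,\qquad\kappa=p\ \text{ if }d=2 .
\]
On $[0,\infty)$ the function $\chi$ is increasing and less than $p$, with $\chi(0)=1$ and $\chi(p-2)=p/2$.

\begin{lemme}\label{L4}
Let $u$ be a solution with $f\in W^{1,q}_{\loc}$, and let $\gamma\ge0$ satisfy $\chi(\gamma)\le\kappa$. If $\nabla u\in L^{p+\gamma}_{\loc}$, then $\nabla u\in L^{(p+\gamma)\kappa}_{\loc}$ and $|\nabla u|^{\gamma/2}\nabla h_k\in L^2_{\loc}$ for every $k$.
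\end{lemme}

\begin{proof}
Fix $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$. For $L\ge1$ let $m(t)=\min\{|t|,L\}^\gamma$, with $m=1$ if $\gamma=0$. Let $\psi(t)=\int_0^tm$, so that $|\psi(t)|\le|t|m(t)$. All constants below are independent of $L$.

\textbf{Step 1: a weighted estimate.} For real $y,y'$ we have the elementary inequalities (compare \cite[Lemma 4.1]{H})
\begin{align*}
\big((y)_+^{p-1}-(y')_+^{p-1}\big)(y-y')&\ge c\,\big|(y)_+^{p/2}-(y')_+^{p/2}\big|^2,\\
\big|(y)_+^{p-1}-(y')_+^{p-1}\big|&\le C\big((y)_++(y')_+\big)^{\frac{p-2}2}\big|(y)_+^{p/2}-(y')_+^{p/2}\big| .
\end{align*}
For a unit vector $e$ and small $\tau>0$, write $D\varphi=(\varphi(\cdot+\tau e)-\varphi)/\tau$. Test the equation $-\dv D\sigma=Df$ with $\eta^2\psi(Du)$. The two inequalities and Young's inequality give
\begin{align*}
\sum_k\int\eta^2m(Du)|Dh_k|^2\le{}&C\int|\nabla\eta|^2\big(|\nabla u|+|\nabla u(\cdot+\tau e)|\big)^{p-2}|Du|^2m(Du)\\
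&+C\int\eta^2|Df|\,|Du|\,m(Du).
\end{align*}
With $m=1$ this recovers $h_k\in W^{1,2}_{\loc}$. Hence, as $\tau\to0$, the quotients $Du$, $Df$ and $Dh_k$ converge strongly in $L^p_{\loc}$, $L^q_{\loc}$ and $L^2_{\loc}$ respectively. Since $m$ is bounded and continuous, we may pass to the limit.

We then average over $e$. We have $m(\lambda t)\ge\lambda^\gamma m(t)$ for $0\le\lambda\le1$, and by compactness $\int_{\mathbb S^{d-1}}|n\cdot e|^\gamma|n'\cdot e|^2\,de\ge c>0$ for all unit vectors $n,n'$. With $M=m(|\nabla u|)$, we obtain
\begin{equation}\label{cacc}
E:=\sum_k\int\eta^2M|\nabla h_k|^2\le C\int|\nabla\eta|^2|\nabla u|^{p+\gamma}+C\int\eta^2|\nabla f|\,|\nabla u|\,M .
\end{equation}
The quantity $E$ is finite because $M$ is bounded.

\textbf{Step 2: absorption.} Constants may now depend on $u$, $f$ and $\eta$. Put $W=|\nabla u|^pM$ and $V_k=h_k\,m(h_k^{2/p})^{1/2}$. Since $h_k^{2/p}\le|\nabla u|$, we have
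\[
V_k^2\le|\nabla u|^{p+\gamma},\qquad|\nabla V_k|^2\le CM|\nabla h_k|^2 .
\]
Assumption \ref{A1} gives $|\nabla u|\le C\max\{1,h_1^{2/p},\dots,h_N^{2/p}\}$, and hence $W\le C(1+\sum_kV_k^2)$. Sobolev's inequality for the functions $\eta V_k$ yields
\begin{equation}\label{sob}
\|\eta^2W\|_{L^\kappa}\le C(1+E).
\end{equation}
Write $\chi=\chi(\gamma)$. From $\gamma(p-\chi)=p(\chi-1)$ and $M\le|\nabla u|^\gamma$, we get $(|\nabla u|M)^p\le W^\chi$. Since $\chi<p$ and $\chi\le\kappa$, H\"older's inequality gives
\[
\int\eta^2|\nabla f|\,|\nabla u|\,M\le C\|\eta^2W\|_{L^\chi}^{\chi/p}\le C(1+E)^{\chi/p}.
\]
So \eqref{cacc} becomes $E\le C+C(1+E)^{\chi/p}$, which bounds $E$ independently of $L$. We conclude by letting $L\to\infty$ in this bound and in \eqref{sob}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
\textbf{Step 1: sufficiency.} For (i) this is the result of \cite{H}, recovered above. For (ii), let $\gamma$ be the largest number in $[0,p-2]$ with $\chi(\gamma)\le\kappa$. The sequence
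\[
\gamma_0=0,\qquad\gamma_{n+1}=\min\{\gamma,(p+\gamma_n)\kappa-p\}
\]
reaches $\gamma$ in finitely many steps, and Lemma \ref{L4} applies to each of its terms in turn. Since $\varrho_k=b_kh_k^{2/q}$ and $1\le2/q<2$, we have $\varrho_k\in W^{1,1}_{\loc}$, with
\[
|\nabla\varrho_k|\le C\,|\nabla u|^{\frac{p-2-\gamma}2}\cdot|\nabla u|^{\frac\gamma2}|\nabla h_k| .
\]
If $(p-2)(d-2)\le4$, then $\gamma=p-2$ and $\nabla\varrho_k\in L^2_{\loc}$. Otherwise $\chi(\gamma)=\kappa=d/(d-2)$, so $\nabla u\in L^{p(1+\gamma)}_{\loc}$. Then $\nabla\varrho_k\in L^r_{\loc}$ with
\[
\frac1r=\frac12+\frac{p-2-\gamma}{2p(1+\gamma)}=\frac12+\frac1{2\kappa}-\frac1p=1-\frac1p-\frac1d=\frac1{r_0}.
\]
In both cases each $\varrho_k$, and therefore $\sigma$, belongs to $W^{1,r_0}_{\loc}$.

\textbf{Step 2: necessity.} Theorem \ref{T2}(a) excludes $r>2$ in both (i) and (ii). It remains to consider $r>dq/(d-q)$ in (ii), with $q<d$. Choose $f\in W^{1,q}(B_1)\setminus L^r_{\loc}(B_1)$. By Assumption \ref{A1}, the convex functional $\int_{B_1}(\Gc^*(\nabla u)-fu)\,dx$ is coercive on $W_0^{1,p}(B_1)$, so it has a minimizer. This minimizer is a solution. Its flow is not in $W^{1,r}_{\loc}$, because $\dv\sigma=-f\notin L^r_{\loc}$.
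\end{proof}

\end{document}
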